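\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathscr{B}}
\newcommand{\Ltwo}{\mathscr{L}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\interior}{int}

\title{An Elementary Proof of Density Recovery\\
by Mollified Christoffel-Darboux Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of Bentancur, Henrion and
Velasco for recovering a density from its moments with mollified
Christoffel-Darboux kernels. The proof freezes the density at the center of
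the mollifier. The only function left to approximate by polynomials is then
the mollifier itself, and for this it is enough to truncate its Fourier
expansion. No Sobolev theory, Jackson-type theorem or spherical harmonic is
used.

The argument has three parts: (i) One inequality, valid on any variety,
reduces the problem to quantities that do not involve the density. (ii) In
Euclidean space it gives the known rates, without the assumptions of Sobolev
regularity and of a Lipschitz boundary. (iii) On the sphere it gives the known
rates $d^{-2/3}$ and $d^{-4/3}$. At a finer resolution it gives
$d^{-1}\sqrt{\log d}$ and $d^{-2}\log d$, which are optimal up to the
logarithms.
\end{abstract}

\section{Introduction}

Consider a measure $\mu$ with compact support $X\subset\R^n$ and a positive
density $f$ with respect to a reference measure $\lambda$. Its moments up to
degree $2d$ determine the \emph{Christoffel-Darboux (CD) kernel}, which is the
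reproducing kernel of the polynomials of degree at most $d$ in $\Ltwo(\mu)$.
The diagonal of this kernel detects $X$. It is less suited to finding $f$,
because its asymptotics also involve the equilibrium measure of $X$, which is
rarely known. We refer to \cite{LPP} for the theory and its applications.

Lasserre \cite{Las} removed the equilibrium measure from the limit by
averaging over a small box instead of evaluating at a point. Bentancur,
Henrion and Velasco \cite{BHV} extended the construction to general mollifiers
on varieties. Their main result is a rate of convergence for the resulting
estimator $\widehat g_d$ of $g:=1/f$, and it has two forms:
\begin{itemize}
\item In $\R^n$, for smooth mollifiers of radius $\varepsilon$, the error is
at most $A(\varepsilon d)^{-2k}+B\varepsilon^2$ on compact subsets of
$\interior X$. Here $X$ is a Lipschitz domain, $f\in\mathscr C^2(X)$, and $f$
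and $g$ have Sobolev regularity of integer order $k>n/2$
\cite[Theorem 4]{BHV}.
\item On the sphere, for algebraic mollifiers of degree
$\lfloor d^{4/3}\rfloor$, the error is $O(d^{-2/3})$ if $g\in\mathscr C^1$ and
$O(d^{-4/3})$ if $g\in\mathscr C^2$ \cite[Theorem 5]{BHV}.
\end{itemize}
The proofs in \cite{BHV}, the only ones we know of, approximate the product of
$g$ and the mollifier by polynomials. In $\R^n$ this takes a Sobolev extension
theorem, the Banach algebra property of Sobolev spaces and the approximation
theorem of Li and Xu \cite{LX}. On the sphere it takes a Jackson inequality
\cite{DX}, a comparison of Sobolev norms and estimates for the gradient and
Hessian of the mollifier.

We show that this product never needs to be approximated. The new proof has
three steps:
\begin{enumerate}
\item We replace $g$ in the product by the constant $g(x)$, where $x$ is the
center of the mollifier. By the Pythagorean theorem the cost of doing so is
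\emph{quadratic} in $g-g(x)$, so it is absorbed by the bound on the error of
mollification. Borrowing a test function from the reference measure is a
familiar device for Christoffel functions, see \cite{KL} and
\cite[Theorem 1]{PBV}. Our observation is that here it loses nothing in the
rate.
\item In $\R^n$ we discard the high frequencies of the mollifier and replace
the remaining exponentials by Taylor polynomials. This is the classical
passage from band-limited functions to polynomials.
\item On the sphere the mollifier is a power of a cosine, and we truncate its
binomial expansion. This approximation is due to Newman and Rivlin \cite{NR};
see also \cite[Theorem 3.2]{SV}. We include its proof.
\end{enumerate}

Section~\ref{sec:kernels} defines the estimator. Section~\ref{sec:qual}
recovers the two qualitative theorems of \cite{BHV}; it is included for
completeness and is not used afterwards. Section~\ref{sec:quant} proves the
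rates, for Euclidean space in Section~\ref{sec:Rn} and for the sphere in
Section~\ref{sec:sphere}.

\section{The mollified kernel and the density estimator}
\label{sec:kernels}

We work in the setting of \cite{BHV}. Let $\calZ\subseteq\R^n$ be a real
algebraic variety with a Borel measure $\lambda$, and let $V_d$ consist of the
restrictions to $\calZ$ of the real polynomials of degree at most $d$. Let
$\mu$ be a finite Borel measure whose support $X\subseteq\calZ$ is compact and
Zariski dense, so that the norm $\|\cdot\|_\mu$ of $\Ltwo(\mu)$ is a norm on
$V_d$. Throughout,
\[
d\mu=f\,d\lambda,\qquad 0<m\le f\le M<\infty,\qquad g:=1/f
\qquad\text{on }X.
\]
Each $x\in\calZ$ carries a nonzero function $\phi_x\in\Ltwo(\lambda)$, the
mollifier centered at $x$. It depends on a resolution parameter, which we
display only when needed. We write $\Ball(x,r)$ for a closed Euclidean ball.

\begin{definition}\label{def:kernel}
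Let $\varphi_x\in V_d$ be determined by
$\ip{\varphi_x}{p}_\mu=\int_X\phi_x\,p\,d\lambda$ for all $p\in V_d$. The
density estimator kernel and the estimator of $g$ are
\[
\mathrm{DMCD}_d(x,y):=\ip{\varphi_x}{\varphi_y}_\mu,
\qquad
\widehat g_d(x):=\frac{\mathrm{DMCD}_d(x,x)}{\|\phi_x\|^2_{\Ltwo(\lambda)}}.
\]
\end{definition}

For a fixed center $x$ we set
\[
u:=\phi_x/\|\phi_x\|_{\Ltwo(\lambda)},\qquad d\nu:=u^2\,d\lambda .
\]
Thus $\nu$ is a probability measure. As in \cite{Las,BHV}, the starting point
is to read the estimator as the squared norm of a projection.

\begin{lemma}\label{lem:pyth}
For every $d\ge1$,
\[
\widehat g_d(x)=\int_X g\,d\nu-\min_{p\in V_d}\|gu-p\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
We have $\int_X up\,d\lambda=\ip{gu}{p}_\mu$, so $\widehat g_d(x)$ is the
squared norm of the orthogonal projection of $gu$ onto $V_d$. Apply the
Pythagorean theorem and note that $\|gu\|_\mu^2=\int_X g\,d\nu$.
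\end{proof}

\subsection{The two families of mollifiers}

The rates in \cite{BHV} concern the following families.

\begin{example}[Euclidean space]\label{ex:Rn}
Here $\calZ=\R^n$, $\lambda$ is Lebesgue measure, and
\[
\phi_{x,\varepsilon}(y):=\varepsilon^{-n}\phi\big((x-y)/\varepsilon\big),
\]
where $\phi$ is a $\mathscr C^\infty$ probability density supported in
$\Ball(0,1)$ with $\int z\,\phi(z)^2\,dz=0$.
\end{example}

\begin{example}[The sphere]\label{ex:sphere}
Here $\calZ=X=S$ is the unit sphere of $\R^n$, $n\ge2$, and $\lambda$ is its
rotation-invariant probability measure. For an integer $k\ge1$,
\begin{equation}\label{eq:zonal}
\phi_{x,k}(y):=\Big(\frac{1+\ip xy}{2}\Big)^k
=\Big(1-\frac{\|y-x\|^2}{4}\Big)^k=\cos^{2k}\frac\theta2,
\end{equation}
where $\theta\in[0,\pi]$ is the angle between $x$ and $y$.
\end{example}

\section{Support location and consistency}
\label{sec:qual}

The two statements below are Theorems 1 and 2 of \cite{BHV}, and their proofs
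are condensed from that paper. In this section $f$ is continuous on $X$. From
\cite[Definition 1]{BHV} we keep three conditions: the
$\phi_{x,\varepsilon}$ are probability densities,
$\|\phi_{x,\varepsilon}\|_{\Ltwo(\lambda)}\le C_\varepsilon$ for all $x$, and
the $\nu$-measure of each neighborhood of $x$ tends to $1$ as
$\varepsilon\to0$. The support locator kernel $\mathrm{SMCD}_d$ is obtained by
integrating over $\calZ$ instead of $X$ in Definition~\ref{def:kernel}.

\begin{theorem}[Support dichotomy]\label{thm:dich}
Suppose that $\phi_{x,\varepsilon}$ is supported in $\Ball(x,\varepsilon)$.
\begin{enumerate}
\item Let $x\in\calZ\setminus X$, and let $\delta$ and $\rho$ be the least and
greatest distances from $x$ to a point of $X$. For $\varepsilon<\delta/2$,
\[
\mathrm{SMCD}_d(x,x)\ge\frac1{\mu(X)}
\Big(1+\frac{3\delta^2}{4(\rho^2-\delta^2)}\Big)^{2\lfloor d/2\rfloor}.
\]
\item If $\Ball(x,\varepsilon)\cap\calZ\subseteq X$, then
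$\mathrm{SMCD}_d(x,x)\le C_\varepsilon^2/m$ for all $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$ By Zariski density $X$ lies in no sphere centered at $x$, so
$\rho>\delta$. Let $j=\lfloor d/2\rfloor$ and $p(y)=(\rho^2-\|y-x\|^2)^j$.
Then $\int\phi_{x,\varepsilon}\,p\,d\lambda\ge(\rho^2-\delta^2/4)^j$ and
$\|p\|_\mu^2\le\mu(X)(\rho^2-\delta^2)^{2j}$, and the Cauchy-Schwarz
inequality gives the bound.
$(2)$ The two kernels agree at $(x,x)$, and $\widehat g_d(x)\le1/m$ by
Lemma~\ref{lem:pyth}.
\end{proof}

\begin{remark}
The exponent is printed as $2\lceil d/2\rceil$ in \cite{BHV}, but the floor is
needed. For the uniform probability measure on $[-2,-1]\cup[1,2]$ and an even
mollifier, $\mathrm{SMCD}_1(0,0)=1$, whereas the ceiling would give the lower
bound $25/16$.
\end{remark}

\begin{theorem}[Consistency]
The limit $\lim_{\varepsilon\to0}\lim_{d\to\infty}\widehat g_d(x)$ equals
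$g(x)$ if $x$ is interior to $X$ relative to $\calZ$, and equals $0$ if
$x\notin X$.
\end{theorem}

\begin{proof}
Polynomials are dense in $\Ltwo(\mu)$, so by Lemma~\ref{lem:pyth} the inner
limit is $\int_X g\,d\nu$. In both cases the extension of $g$ by zero to
$\calZ$ is bounded, and continuous at $x$. Its $\nu$-integral therefore tends
to its value at $x$.
\end{proof}

\section{Convergence rates for density recovery}
\label{sec:quant}

We bound the error by three quantities, none of which involves the density:
\[
b:=\int(y-x)\,d\nu(y),\qquad
\sigma^2:=\int\|y-x\|^2\,d\nu(y),\qquad
E_d:=\min_{q\in V_d}\int_X(u-q)^2\,d\lambda .
\]

\begin{lemma}[Freezing the density]\label{lem:freeze}
Let $x\in X$ and let $\phi_x$ vanish outside $X$. Suppose that
\begin{equation}\label{eq:first}
|g(y)-g(x)|\le L\|y-x\|\qquad\text{whenever }\phi_x(y)\ne0 .
\end{equation}
Then
\begin{equation}\label{eq:freeze}
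|\widehat g_d(x)-g(x)|\le L\sigma+2ML^2\sigma^2+2Mm^{-2}E_d .
\end{equation}
The term $L\sigma$ can be replaced by $L(\|b\|+\sigma^2)$ if, in addition,
some $w\in\R^n$ with $\|w\|\le L$ satisfies
\begin{equation}\label{eq:second}
|g(y)-g(x)-\ip{w}{y-x}|\le L\|y-x\|^2\qquad\text{whenever }\phi_x(y)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ attain $E_d$ and take $p=g(x)q$ in Lemma~\ref{lem:pyth}. Since
$f\le M$ and $g(x)\le1/m$,
\[
0\le\int g\,d\nu-\widehat g_d(x)
\le\big\|(g-g(x))\,u+g(x)(u-q)\big\|_\mu^2
\le2ML^2\sigma^2+2Mm^{-2}E_d .
\]
It remains to bound $|\int g\,d\nu-g(x)|$. Integrating \eqref{eq:first} and
using the Cauchy-Schwarz inequality gives $L\sigma$. Integrating
\eqref{eq:second} gives $L(\|b\|+\sigma^2)$.
\end{proof}

\begin{remark}
For constant $f$, Lemma~\ref{lem:pyth} shows that the error is exactly
$gE_d$. So every proof of the rates has to bound $E_d$, and
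Lemma~\ref{lem:freeze} says that no further polynomial approximation is
required.
\end{remark}

\subsection{Mollifiers with local support in Euclidean space}
\label{sec:Rn}

In Example~\ref{ex:Rn} the symmetry and support conditions on $\phi$ give
$b=0$ and $\sigma\le\varepsilon$. Only $E_d$ remains to be estimated.

\subsubsection{Projection error of the mollifier}

\begin{lemma}\label{lem:Rn}
In Example~\ref{ex:Rn}, for each integer $k\ge1$ there is a constant
$C=C(\phi,X,k)$ such that $E_d\le C(\varepsilon d)^{-2k}$ for all $x$, all
$d\ge1$ and all $0<\varepsilon\le1$.
\end{lemma}

\begin{proof}
Choose $R>0$ with $X\subseteq\Ball(0,R)$ and put $T=d/(e^2R)$. Let $\F$ be the
unitary Fourier transform, and let
\[
v(y):=(2\pi)^{-n/2}\int_{\|\xi\|\le T}\F u(\xi)\,e^{i\ip\xi y}\,d\xi .
\]
By scaling,
$|\F u(\xi)|^2=\varepsilon^n|\F\phi(-\varepsilon\xi)|^2/\|\phi\|_{\Ltwo}^2$.
Plancherel's theorem gives
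\begin{equation}\label{eq:tail}
\int_{\R^n}|u-v|^2\,d\lambda
=\frac1{\|\phi\|_{\Ltwo}^2}\int_{\|\eta\|>\varepsilon T}|\F\phi(\eta)|^2\,d\eta
\le C_1(\varepsilon d)^{-2k},
\end{equation}
because $\int\|\eta\|^{2k}|\F\phi(\eta)|^2\,d\eta$ is finite for smooth
compactly supported $\phi$.

Define $q$ by the same integral as $v$, with $e^{it}$, $t=\ip\xi y$, replaced
by $\sum_{j<d}(it)^j/j!$. Then $q$ is a polynomial of degree less than $d$. It
is real because $\F u(-\xi)=\overline{\F u(\xi)}$. For $y\in X$ and
$\|\xi\|\le T$ we have $|t|\le d/e^2$, so the Taylor remainder is at most
$|t|^d/d!\le(e|t|/d)^d\le e^{-d}$. As $\|\F u\|_{\Ltwo}=1$, the Cauchy-Schwarz
inequality gives
\[
\int_X|v-q|^2\,d\lambda\le\lambda(X)\,\lambda(\Ball(0,T))\,e^{-2d}
=C_2\,d^ne^{-2d}\le C_3\,d^{-2k}\le C_3(\varepsilon d)^{-2k}.
\]
The lemma follows with $C=2C_1+2C_3$.
\end{proof}

\subsubsection{Convergence rates}

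The next statement contains \cite[Theorem 4]{BHV}. It asks nothing of the
boundary of $X$, and it allows every $k$, whatever the Sobolev regularity of
the density.

\begin{theorem}[Density recovery in Euclidean space]\label{thm:Rn}
In Example~\ref{ex:Rn}, let $f\in\mathscr C^2(\interior X)$, let $k\ge1$ be an
integer and let $K\subset\interior X$ be compact. There are
$A,B,\varepsilon_0>0$ such that
\[
|\widehat g_{d,\varepsilon}(x)-g(x)|\le A(\varepsilon d)^{-2k}+B\varepsilon^2
\qquad(x\in K,\ d\ge1,\ 0<\varepsilon<\varepsilon_0).
\]
For $\varepsilon=d^{-k/(k+1)}$ the error is therefore $O(d^{-2k/(k+1)})$,
uniformly on $K$.
\end{theorem}

\begin{proof}
Take $\varepsilon_0\le1$ so small that the closed
$\varepsilon_0$-neighborhood of $K$ lies in $\interior X$. Let $L$ bound the
norms of the gradient and Hessian of $g$ on this compact set. Taylor's formula
on $\Ball(x,\varepsilon)$ gives \eqref{eq:first} and \eqref{eq:second} with
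$w=\nabla g(x)$. Since $b=0$ and $\sigma\le\varepsilon$,
Lemmas~\ref{lem:freeze} and~\ref{lem:Rn} give the inequality with
$A=2Mm^{-2}C$ and $B=L+2ML^2$. For $\varepsilon=d^{-k/(k+1)}$, both
$(\varepsilon d)^{-2k}$ and $\varepsilon^2$ equal $d^{-2k/(k+1)}$.
\end{proof}

\begin{remark}
The smoothness of $\phi$ entered only in the inequality of \eqref{eq:tail}.
For the box mollifier of \cite{Las}, $\F\phi$ is a product of sinc functions
and the integral in \eqref{eq:tail} is $O((\varepsilon d)^{-1})$. The same
proof then gives the rate $O(d^{-2/3})$ at $\varepsilon=d^{-1/3}$.
\end{remark}

\subsection{Algebraic mollifiers on the sphere}
\label{sec:sphere}

We now estimate $b$, $\sigma$ and $E_d$ for the mollifiers \eqref{eq:zonal}.

\subsubsection{Concentration of the mollifier}

The value of $\sigma^2$ is the mean of a Beta distribution. An equivalent
integral is computed in \cite{BHV}.

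\begin{lemma}\label{lem:moments}
In Example~\ref{ex:sphere},
$\displaystyle 2\|b\|=\sigma^2=\frac{2(n-1)}{2k+n-1}\le\frac{n-1}{k}$.
\end{lemma}

\begin{proof}
The measure $\nu$ is invariant under the orthogonal maps fixing $x$, so $b$ is
parallel to $x$. On $S$ we have $\ip{x}{y-x}=-\frac12\|y-x\|^2$, hence
$\|b\|=\sigma^2/2$.

Put $a=(n-1)/2$ and $r=\frac14\|y-x\|^2=\sin^2(\theta/2)$. Under $\lambda$ the
angle $\theta$ has density proportional to $\sin^{n-2}\theta$, so $r$ has
density proportional to $r^{a-1}(1-r)^{a-1}$. Passing to $\nu$ multiplies this
by $(1-r)^{2k}$. Thus $r$ has the law $\mathrm{Beta}(a,a+2k)$ under $\nu$, and
$\sigma^2/4$ is its mean $a/(2a+2k)$.
\end{proof}

\subsubsection{Projection error of the mollifier}

\begin{lemma}\label{lem:sphere}
In Example~\ref{ex:sphere}, $E_d\le C_n\,k^{(n-1)/2}e^{-2d^2/k}$ for all
$d,k\ge1$.
\end{lemma}

\begin{proof}
By the binomial theorem, for all complex $\theta$,
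\begin{equation}\label{eq:binom}
\cos^{2k}\frac\theta2=\sum_{|j|\le k}\beta_j\cos j\theta,
\qquad \beta_j:=4^{-k}\binom{2k}{k+j}.
\end{equation}
Each $\cos j\theta$ is a polynomial of degree $|j|$ in $\cos\theta=\ip xy$.
The terms with $|j|\le d$ therefore add up to some $q\in V_d$. Let
$\tau=2d/k$. Using \eqref{eq:binom} at $\theta=i\tau$ and the inequality
$\cosh t\le e^{t^2/2}$, we find that on $S$
\[
|\phi_{x,k}-q|\le\sum_{d<|j|\le k}\beta_j
\le2e^{-d\tau}\sum_{|j|\le k}\beta_j\cosh j\tau
=2e^{-d\tau}\cosh^{2k}\frac\tau2\le2e^{-d^2/k}.
\]
Hence $E_d\le4e^{-2d^2/k}/\|\phi_{x,k}\|^2_{\Ltwo(\lambda)}$. To bound the
denominator, note that $\phi_{x,k}\ge(1-\frac1{4k})^k\ge\frac34$ on the cap
$\|y-x\|\le k^{-1/2}$, whose measure is at least $c_nk^{-(n-1)/2}$ with
$c_n>0$.
\end{proof}

\subsubsection{Convergence rates}

Part $(1)$ of the following theorem is \cite[Theorem 5]{BHV}.

\begin{theorem}[Density recovery on the sphere]\label{thm:sphere}
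In Example~\ref{ex:sphere}, let $g\in\mathscr C^s(S)$ with $s\in\{1,2\}$.
There are constants $A,B$, depending only on $n,m,M$ and
$\|g\|_{\mathscr C^s(S)}$, such that
\begin{equation}\label{eq:sphere}
|\widehat g_{d,k}(x)-g(x)|\le A\,k^{(n-1)/2}e^{-2d^2/k}+B\,k^{-s/2}
\qquad(x\in S,\ d,k\ge1).
\end{equation}
Consequently, as $d\to\infty$ and uniformly on $S$:
\begin{enumerate}
\item for $k=\lfloor d^{4/3}\rfloor$ the error is $O(d^{-2s/3})$;
\item for $k=\lfloor d^2/(n\log d)\rfloor$ the error is
$O(d^{-s}(\log d)^{s/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $g$ to $\R^n$ as $\chi(\|y\|)\,g(y/\|y\|)$, where $\chi$ is a fixed
smooth function supported in $[\frac12,2]$ with $\chi(1)=1$. Taylor's formula
in $\R^n$ gives \eqref{eq:first}, and also \eqref{eq:second} when $s=2$, with
$L$ depending only on $n$ and $\|g\|_{\mathscr C^s(S)}$. Inserting
Lemmas~\ref{lem:moments} and~\ref{lem:sphere} into Lemma~\ref{lem:freeze}
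yields \eqref{eq:sphere}.

The first term of \eqref{eq:sphere} is at most $A\,d^{n-1}e^{-2d^{2/3}}$ in
case $(1)$, and at most $A\,d^{n-1}d^{-2n}\le Ad^{-2}$ in case $(2)$. In both
cases the second term dominates and has the stated order.
\end{proof}

\begin{remark}
For $s=1$ only \eqref{eq:first} is used, so Lipschitz continuity of $g$ is
enough.
\end{remark}

\begin{remark}
A standard two-point argument shows that $(2)$ is optimal up to the logarithm,
among all estimators that use the moments of degree at most $2d$. Let $N=2d+1$
and
\[
f_\pm(y):=1\pm\tfrac12N^{-s}\operatorname{Re}\,(y_1+iy_2)^N .
\]
Averaging over the rotations of the $(y_1,y_2)$-plane shows that both measures
$f_\pm\,d\lambda$ have the same moments as $\lambda$ up to degree $2d$.
Moreover $\frac12\le f_\pm\le\frac32$, and $1/f_\pm$ is bounded in
$\mathscr C^s(S)$ independently of $d$. At $(1,0,\dots,0)$ the values of
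$1/f_+$ and $1/f_-$ differ by at least $N^{-s}$. Any such estimator thus has
error at least $\frac12N^{-s}$ for one of the two densities.
\end{remark}

\end{document}
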